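\documentclass[letterpaper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage{bbm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Optimal heteroskedasticity testing for every fixed design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of constant variance in nonparametric regression with an $\alpha$-H\"older mean and a $\beta$-H\"older variance function. For equispaced points in the unit interval and $\beta<1/2$, Kotekal and Kundu obtained the squared minimax separation rate $n^{-4\alpha}+n^{-4\beta/(4\beta+1)}+n^{-2\beta}$, and they conjectured that it holds for all $\beta$. We determine the rate for every fixed design in $[0,1]^d$, in every dimension and for all $\alpha,\beta>0$. It is the value of a packing problem over dyadic cubes. The upper and lower bounds agree up to constants that depend on neither the design nor the sample size. The upper bound needs four moments of the noise, and the lower bound holds for Gaussian noise.

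The conjecture follows as a special case. We also find the best rate attainable by any design, and the exact range of $(\alpha,\beta)$ in which not knowing the mean is harmless on all designs. For designs whose density vanishes at a point, the rate has two further terms, one of which couples $\alpha$ and $\beta$.
\end{abstract}

\section{Introduction}

Suppose we observe
\begin{equation}\label{model}
Y_i=f(x_i)+V^{1/2}(x_i)\xi_i,\qquad i=1,\dots,n,
\end{equation}
with unknown mean $f$ and unknown variance function $V$. The design $X=(x_1,\dots,x_n)$ is any list of points of $\Omega=[0,1]^d$. It may have gaps, clusters and repetitions. The errors are i.i.d.\ with law in the set $\Xi$ of distributions with mean zero, variance one and fourth moment at most a fixed constant $C_\xi\ge3$.

A test of whether $V$ is constant must separate variation caused by the noise from variation caused by $f$. How well this can be done depends on the geometry of the design. Repeated measurements remove $f$ exactly, nearby measurements remove it approximately, and an isolated measurement may be useless. Our aim is to quantify this dependence completely.

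For $s>0$ put $\ell=\lceil s\rceil-1$. For $g:\Omega\to\R$ with continuous derivatives up to order $\ell$, let
\[
\|g\|_{C^s}=\max_{|\gamma|\le\ell}\|\partial^\gamma g\|_\infty\ \vee\ \max_{|\gamma|=\ell}\sup_{x\ne y}\frac{|\partial^\gamma g(x)-\partial^\gamma g(y)|}{|x-y|^{s-\ell}}.
\]
Fix $M\ge2$ and let $\mathcal H_s=\{g:\|g\|_{C^s}\le M\}$. With $\bar V=\int_\Omega V$, set
\begin{align*}
\mathcal V_0&=\{V: V\equiv\sigma^2\text{ for some }\sigma^2\in[0,M]\},\\
\mathcal V_{1,\beta}(\varepsilon)&=\{V\in\mathcal H_\beta: V\ge0,\ \|V-\bar V\|_2\ge\varepsilon\}.
\end{align*}
The hypotheses are
\begin{align}
H_0&:V\in\mathcal V_0\text{ and }f\in\mathcal H_\alpha,\label{H0}\\
H_1&:V\in\mathcal V_{1,\beta}(\varepsilon)\text{ and }f\in\mathcal H_\alpha,\label{H1}
\end{align}
and the testing risk of the design $X$ is
\[
\mathcal R_X(\varepsilon)=\inf_\varphi\Big\{\sup_{H_0}P\{\varphi=1\}+\sup_{H_1}P\{\varphi=0\}\Big\}.
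\]
Both suprema also run over the noise laws in $\Xi$, and an empty supremum is zero. We write $\mathcal R_X^G\le\mathcal R_X$ for the risk when the noise is known to be standard Gaussian.

\begin{definition}
A function $X\mapsto\varepsilon^*(X)$ is the \emph{minimax separation rate} if for each $\eta\in(0,1)$ there are $C_\eta,c_\eta>0$ such that, for all $n\ge1$ and all $X\in\Omega^n$,
\begin{enumerate}[noitemsep,label=(\roman*)]
\item $\mathcal R_X(C_\eta\varepsilon^*(X))\le\eta$,
\item $\mathcal R_X(c_\eta\varepsilon^*(X))\ge1-\eta$.
\end{enumerate}
\end{definition}

\subsection{Related work}

Dette and Munk \cite{DM} and Dette \cite{Dette} built consistent tests from squared differences of neighboring responses. The minimax problem was posed by Kotekal and Kundu \cite{KK}, whose paper is the closest to ours. For $d=1$, $x_i=i/n$, $\alpha>0$ and $0<\beta<\frac12$, their main theorem gives
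\begin{equation}\label{KKrate}
(\varepsilon^*)^2\asymp n^{-4\alpha}+n^{-\frac{4\beta}{4\beta+1}}+n^{-2\beta}.
\end{equation}
Their lower bounds cover every $\beta>0$. The analysis of their kernel statistic stops at $\beta=\frac12$ because of boundary bias, and they conjecture that \eqref{KKrate} remains correct beyond that point. More recently, Brutsche and Riepl \cite{BR} gave sharp adaptive tests of constant volatility. They allow all H\"older exponents, but work with equispaced Gaussian increments, no unknown mean, and separation in supremum norm.

The influence of the design is better understood for estimation. Wang et al.\ \cite{WBCL} found the rate for estimating $V$ from equispaced data, and we use their device of imitating Gaussian noise by a bounded mean with matching moments. Shen et al.\ \cite{SGWH} showed that the close pairs present in a random design give faster rates. For $\alpha>1$, plain differences of close pairs can be improved by correcting them with other observations; see Dobriban et al.\ \cite{DMRW} and Aronow and Lopatto \cite{AL}, who estimate a constant variance under random design. Spatially varying bandwidths appear in regression with inhomogeneous designs \cite{Gaiffas} and in local minimax density testing \cite{CC}.

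We also borrow two ideas from approximation theory. Krieg and Sonnleitner \cite{KS} characterized the error of recovering a smooth function from noiseless values on an arbitrary point set. They use cubes that are well filled by the points but contain a hole of comparable size, and our partition is a noisy counterpart of that construction. Fefferman's finiteness theorem \cite{F1,F2} reduces smooth interpolation on an arbitrary set to subsets of bounded size. It is the only deep result on which our proofs rely, and it is needed only when $\alpha>1$.

\subsection{Main contributions}

Dyadic cubes are taken half-open, with their faces on the boundary of $\Omega$ included, so that each generation partitions $\Omega$. For such a cube $Q$, let $h_Q$ be its side length, $I_Q=\{i:x_i\in Q\}$ and $n_Q=|I_Q|$.

A perturbation of $V$ confined to $Q$ has height of order at most $h_Q^\beta$. A random mean of size $h_Q^{\beta/2}$ has a comparable effect on a single response. We therefore count the observations at which the mean cannot be moved that far on its own.

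\begin{definition}\label{def:pinned}
An index $i\in I_Q$ is \emph{free in $Q$} if there is a function $g_i$ with
\[
\|g_i\|_{C^\alpha}\le1,\qquad g_i(x_i)=h_Q^{\beta/2},\qquad g_i(x_j)=0\ \text{ for all }j\in I_Q\setminus\{i\}.
\]
Otherwise $i$ is \emph{pinned in $Q$}. The number of pinned indices is denoted by $N_Q$.
\end{definition}

Replicated observations are always pinned. For $\alpha\le1$, an index is pinned exactly when another observation in $Q$ lies at distance less than $h_Q^{\beta/(2\alpha)}$; if there is none, take $g_i(x)=(h_Q^{\beta/2}-|x-x_i|^\alpha)_+$. Now define
\begin{equation}\label{rho}
\rho(X)^2=\sup\Big\{\sum_{Q\in\mathcal P}h_Q^{d+2\beta}\ :\ \sum_{Q\in\mathcal P}N_Q^2h_Q^{4\beta}\le1\Big\},
\end{equation}
where $\mathcal P$ ranges over finite families of disjoint dyadic cubes. We call the first sum the \emph{value} of $\mathcal P$, and we call $\mathcal P$ \emph{admissible} if it satisfies the constraint. Values are at most one and any empty cube is admissible, so $0<\rho(X)\le1$.

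\begin{theorem}\label{thm:main}
For all $d\ge1$ and $\alpha,\beta>0$, the minimax separation rate for \eqref{H0}--\eqref{H1} is $\rho(X)$. The same is true when the noise is known to be Gaussian. The constants depend only on $\eta,d,\alpha,\beta,M$ and $C_\xi$.
\end{theorem}

Table \ref{table} evaluates $\rho(X)^2$ in three cases. Its first row with $d=1$ proves the conjecture of \cite{KK}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|}
\hline
Design & Squared separation rate\\ \hline
Quasi-uniform in $[0,1]^d$ & $n^{-\frac{4\alpha}d}+n^{-\frac{4\beta}{4\beta+d}}+n^{-\frac{2\beta}d}$\\ \hline
$x_i=(i/n)^{1/(1+\theta)}$ in $[0,1]$ & $n^{-4\alpha}+n^{-\frac{4\beta}{4\beta+1}}+n^{-2\beta}+n^{-\frac{2\beta+1}{2\beta+1+\theta}}+n^{-\frac{2\alpha(2\beta+1)}{\beta+2\alpha\theta}}$\\ \hline
Best design in $[0,1]^d$ & $n^{-\frac{4\beta}{4\beta+d}}+n^{-\frac{2\beta}d}$\\ \hline
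\end{tabular}
\caption{Consequences of Theorem \ref{thm:main}, valid for all $\alpha,\beta>0$. The second row excludes two critical values of $\theta$; see Corollary \ref{cor:graded}.}\label{table}
\end{table}

Definition \ref{def:pinned} concerns one observation at a time, and the main work is to show that it governs the observations jointly. On one side, the pinned indices give of order $N_Q$ orthogonal contrasts that nearly annihilate every mean in $\mathcal H_\alpha$ (Proposition \ref{prop:projection}). On the other, the mean can be prescribed at the free indices simultaneously (Proposition \ref{prop:interpolation}). A stopping rule then selects a local resolution at which the two bounds meet.

\subsection*{Notation}

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d,\alpha,\beta,M,C_\xi$, and $a\asymp b$ if also $b\lesssim a$. For the particular designs of Section \ref{sec:designs}, $C$ may also depend on the fixed parameters describing them. The letters $c$ and $C$ denote positive constants of this kind. We abbreviate
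\[
\rho=\rho(X),\qquad \Delta=\|V-\bar V\|_2,\qquad \kappa=1\wedge\frac{2\alpha}{\beta}.
\]
The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. For a set, $|\cdot|$ is its cardinality or volume. The children of a dyadic cube are its $2^d$ dyadic subcubes of half the side. We put $\osc_Rg=\sup_Rg-\inf_Rg$, $Y_Q=(Y_i)_{i\in I_Q}$ and $\mathbf f_Q=(f(x_i))_{i\in I_Q}$. For $\chi\in C_c^\infty((0,1)^d)$ and a cube $Q$ with lower corner $z_Q$, let $\chi_Q(x)=\chi((x-z_Q)/h_Q)$.

\section{Arbitrary design}\label{sec:arbitrary}

Theorem \ref{thm:main} is the combination of Theorems \ref{thm:upper} and \ref{thm:lower} below. Proofs not given in this section are in the appendices.

\subsection{Methodology}

We first estimate the variance within one cube. The following result is due to Fefferman \cite{F1,F2}; see also \cite[Theorem 1.1]{Shv}.

\begin{theorem}[Finiteness theorem]\label{thm:fefferman}
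There are an integer $k\ge2$ and a number $A\ge1$, depending only on $\alpha$ and $d$, with the following property. Let $E\subset\Omega$ be finite, $u:E\to\R$ and $L>0$. Suppose that on each subset of $E$ with at most $k$ points, $u$ agrees with some function of $C^\alpha$ norm at most $L$. Then $u$ agrees on $E$ with a function of $C^\alpha$ norm at most $AL$.
\end{theorem}

The cited statement is for functions on $\R^d$. It transfers to $\Omega$ because H\"older functions on a cube extend to $\R^d$ with comparable norm \cite[Chapter VI]{Stein}. For $\alpha\le1$ it is the elementary extension property of H\"older functions, with $k=2$.

\begin{proposition}\label{prop:projection}
If $N_Q\ge1$, there is an orthogonal projection $\Pi_Q$ on $\R^{I_Q}$, of rank $r_Q\ge N_Q/(2k)$, such that
\[
|\Pi_Q\mathbf f_Q|^2\le A^2M^2r_Qh_Q^\beta\qquad\text{for all }f\in\mathcal H_\alpha.
\]
\end{proposition}

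\begin{proof}
Put $t=h_Q^{\beta/2}$. For each pinned $i$ we first find $w^{(i)}\in\R^{I_Q}$, with at most $k$ nonzero entries, such that
\begin{equation}\label{contrast}
w^{(i)}_i=1,\qquad|\langle w^{(i)},\mathbf f_Q\rangle|\le At\|f\|_{C^\alpha}\quad\text{for all }f.
\end{equation}
If $x_j=x_i$ for some $j\neq i$, take the entries $1$ at $i$ and $-1$ at $j$. Otherwise let $E=\{x_j:j\in I_Q\}$, and let $u$ equal $t$ at $x_i$ and zero on the rest of $E$. As $i$ is pinned, $u$ has no extension of norm at most one. By Theorem \ref{thm:fefferman} there is $E'\subset E$ with $|E'|\le k$ such that
\[
u|_{E'}\notin\mathcal K:=\{g|_{E'}:\|g\|_{C^\alpha}\le1/A\}.
\]
In particular $x_i\in E'$. The set $\mathcal K$ is convex and symmetric. It is a neighborhood of zero in $\R^{E'}$, since any values on $E'$ can be interpolated by a polynomial. A separating hyperplane gives $w\ne0$ with $\langle w,y\rangle\le tw(x_i)$ for all $y\in\mathcal K$, and this forces $w(x_i)>0$. Divide by $w(x_i)$ and assign each entry to one index at that location. This proves \eqref{contrast}.

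Join two distinct pinned indices $i,j$ by an edge if $w^{(i)}_j\ne0$ or $w^{(j)}_i\ne0$. This graph has $N_Q$ vertices and at most $(k-1)N_Q$ edges. By Tur\'an's theorem it has an independent set $J$ with $|J|\ge N_Q/(2k-1)$. Let $W$ be the matrix with rows $w^{(i)}$, $i\in J$. Its columns indexed by $J$ form an identity matrix, so $WW^\top\succeq I$. Hence $\Pi_Q=W^\top(WW^\top)^{-1}W$ is an orthogonal projection of rank $|J|$, and
\[
|\Pi_Q\mathbf f_Q|^2=(W\mathbf f_Q)^\top(WW^\top)^{-1}W\mathbf f_Q\le|W\mathbf f_Q|^2\le|J|A^2M^2t^2.\qedhere
\]
\end{proof}

Our local estimator is $\hat v_Q=|\Pi_QY_Q|^2/r_Q$.

\begin{proposition}\label{prop:local}
Let $f\in\mathcal H_\alpha$, $0\le V\le M$ and $N_Q\ge1$. Then
\[
\inf_QV\le E(\hat v_Q)\le\sup_QV+A^2M^2h_Q^\beta,\qquad\Var(\hat v_Q)\lesssim\frac1{N_Q}.
\]
\end{proposition}

Next we choose the cubes. Put $\lambda=2^{d+2\beta}\rho^2$. Call a dyadic cube $R$ \emph{poor} if
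\begin{equation}\label{poor}
\lambda N_R^2h_R^{4\beta}\le h_R^{d+2\beta},
\end{equation}
and \emph{rich} otherwise. A rich cube has $N_R\ge1$.

\begin{lemma}\label{lem:poor}
Every finite family of disjoint poor cubes has value at most $\rho^2$.
\end{lemma}

\begin{proof}
If such a family has value at most $\lambda$, then it is admissible by \eqref{poor}, so its value is at most $\rho^2$. Thus no such family has value in $(\rho^2,\lambda]$.

By Lemma \ref{lem:counts}(i), a cube $R$ has a child $R'$ with $N_{R'}\le2^{-d}N_R$. Passing to $R'$ multiplies the left side of \eqref{poor} by at most $2^{-2d-4\beta}$ and the right side by $2^{-d-2\beta}$. So every poor cube has a poor child. If a single poor cube had value above $\lambda$, descending through poor children would reach a value in $(2^{-d-2\beta}\lambda,\lambda]=(\rho^2,\lambda]$. Each poor cube therefore has value at most $\rho^2$.

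Now add the cubes of the family one at a time. If the current value is at most $\rho^2$, the next is at most $2\rho^2\le\lambda$, and hence again at most $\rho^2$.
\end{proof}

Fix a power of two $K\ge8\Lambda_\beta$, where $\Lambda_\beta$ is the constant of Lemma \ref{lem:holder}. Call $Q$ \emph{resolved} if all its dyadic subcubes of side $h_Q/(2K)$ are rich. If $\Omega$ is not resolved, Lemma \ref{lem:poor} gives $\rho\gtrsim1$, and we define our statistic to be $\hat T=0$.

Otherwise, start from the partition $\{\Omega\}$ and replace a cube by its children whenever all of them are resolved. Each resolved cube contains a design point, so the partition never has more than $n$ members. The process therefore ends in a partition $\mathcal Q$ into resolved cubes. Each $Q\in\mathcal Q$ has an unresolved child, and so contains a poor cube of side $h_Q/(4K)$. These poor cubes are disjoint, and Lemma \ref{lem:poor} yields
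\begin{equation}\label{partition}
\sum_{Q\in\mathcal Q}h_Q^{d+2\beta}\le(4K)^{d+2\beta}\rho^2.
\end{equation}

Divide each $Q\in\mathcal Q$ into $K^d$ dyadic \emph{cells} of side $h_Q/K$. In each cell $S$ choose two distinct children $S_1,S_2$. Both are rich. Define
\begin{equation}\label{statistic}
\hat V_m=\sum_S\hat v_{S_m}\mathbbm 1_S\quad(m=1,2),\qquad
\hat T=\int_\Omega\hat V_1\hat V_2-\int_\Omega\hat V_1\int_\Omega\hat V_2.
\end{equation}
All these choices are made without looking at the responses. The estimators $\hat v_{S_m}$ use disjoint sets of observations, so they are mutually independent.

\subsection{Upper bound}

As in \cite{KK}, the statistic estimates a proxy for $\Delta^2$. Here the proxy is $T=E(\hat T)$.

\begin{proposition}\label{prop:proxy}
If $f\in\mathcal H_\alpha$ and $0\le V\in\mathcal H_\beta$, then $|T-\Delta^2|\le\frac12\Delta^2+C\rho^2$.
\end{proposition}

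\begin{proof}
If $\Omega$ is not resolved, then $T=0$ and $\Delta\le M\lesssim\rho$. Otherwise put $V_m=E(\hat V_m)$. Let $x$ lie in a cell $S\subset Q\in\mathcal Q$. By Proposition \ref{prop:local} and Lemma \ref{lem:holder}(i),
\[
|V_m(x)-V(x)|\le\osc_SV+Ch_Q^\beta\le\frac18\Big(h_Q^{-d}\int_Q(V-\bar V)^2\Big)^{1/2}+Ch_Q^\beta.
\]
Take $L^2$ norms and use \eqref{partition} to get
\begin{equation}\label{approx}
\delta:=\max_m\|V_m-V\|_2\le\frac\Delta8+C\rho.
\end{equation}
Let $H$ be the orthogonal projection $g\mapsto g-\int g$ of $L^2(\Omega)$. Independence gives $T=\langle HV_1,HV_2\rangle$, while $\Delta=\|HV\|_2$. Thus $|T-\Delta^2|\le2\Delta\delta+\delta^2$. The claim follows from \eqref{approx} and $2C\Delta\rho\le\Delta^2/8+8C^2\rho^2$.
\end{proof}

\begin{remark}
The bias in Proposition \ref{prop:proxy} is allowed to be a fixed fraction of the signal. This is why step functions suffice for every $\beta$, with no higher-order kernel and no boundary correction. The same principle makes histogram tests optimal for smooth densities \cite{IS,APS}.
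\end{remark}

\begin{proposition}\label{prop:variance}
If $f\in\mathcal H_\alpha$ and $0\le V\in\mathcal H_\beta$, then $\Var(\hat T)\lesssim\rho^4+\rho^2\Delta^2$.
\end{proposition}

\begin{theorem}\label{thm:upper}
For each $\eta\in(0,1)$ there are $C'_\eta,C_\eta>0$, not depending on $n$ or $X$, such that the test $\varphi^*=\mathbbm 1\{\hat T>C'_\eta\rho^2\}$ satisfies
\[
\sup_{H_0}P\{\varphi^*=1\}+\sup_{H_1}P\{\varphi^*=0\}\le\eta
\]
whenever $\varepsilon\ge C_\eta\rho$. The suprema include all noise laws in $\Xi$.
\end{theorem}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For each $\eta\in(0,1)$ there is $c_\eta>0$, not depending on $n$ or $X$, such that $\mathcal R^G_X(c_\eta\rho)\ge1-\eta$.
\end{theorem}

One construction covers all regimes. Following Ingster's method \cite{IS}, we put a variance bump with a random sign in each cube of an admissible family. The value of the family gives the squared separation. At the free indices, a random mean tops up the variance to a level that depends on neither the sign nor the hypothesis. The remaining observations contribute a term of order $N_Q^2h_Q^{4\beta}$ per cube to the $\chi^2$ divergence, which explains the constraint in \eqref{rho}.

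The mean must be adjusted without disturbing the pinned observations or the neighboring cubes. The next proposition allows this. Fix a power of two $K_0$ with $K_0\ge2\Lambda_\alpha$ and $K_0^d\ge2C_F$, where the constants come from Lemmas \ref{lem:holder} and \ref{lem:counts}. Call $Q$ \emph{filled} if each of its dyadic subcubes of side $h_Q/K_0$ contains a design point.

\begin{proposition}\label{prop:interpolation}
Let $\beta>2\alpha$ and $\delta>0$, and let $Q$ be filled. Let $(u_i)_{i\in I_Q}$ satisfy $|u_i|\le\delta h_Q^{\beta/2}$. Suppose $u_i=0$ unless $i$ is free in $Q$ and $x_i\in z_Q+h_Q[\frac14,\frac34]^d$. Then there is a function $g_Q$, compactly supported in the interior of $Q$, with $g_Q(x_i)=u_i$ for all $i\in I_Q$ and $\|g_Q\|_{C^\alpha}\lesssim\delta$.
\end{proposition}

\section{Particular designs}\label{sec:designs}

The corollaries of this section are proved in Appendix \ref{app:designs}. They hold for all $\alpha,\beta>0$.

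\subsection{Quasi-uniform design}

Fix $a>0$. Call $X$ \emph{quasi-uniform} if $|x_i-x_j|\ge an^{-1/d}$ for $i\ne j$ and every point of $\Omega$ is within $a^{-1}n^{-1/d}$ of a design point. Regular grids are examples.

\begin{corollary}\label{cor:grid}
For quasi-uniform designs, $\rho^2\asymp n^{-4\alpha/d}+n^{-4\beta/(4\beta+d)}+n^{-2\beta/d}$.
\end{corollary}

Thus \eqref{KKrate} holds for all $\beta>0$. At integer exponents the H\"older classes of \cite{KK} are slightly smaller than ours. Our upper bound, which is what their conjecture asks for, therefore applies to those classes too.

\begin{remark}
For $x_i=i/n$, $0\le i\le n$, Kotekal and Kundu also measure separation by the empirical standard deviation $\Delta_n$ of $V(x_0),\dots,V(x_n)$, again for $\beta<\frac12$. That restriction can be removed as well. Let $\tilde V$ equal $V(x_i)$ on the interval from $\frac i{n+1}$ to $\frac{i+1}{n+1}$, whose closure contains $x_i$. Then $\Delta_n=\|H\tilde V\|_2$. For $n\ge K$, group these intervals into consecutive blocks of $K$ to $2K$ intervals. Lemma \ref{lem:holder}(i), applied to each block, gives
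\[
|\Delta_n-\Delta|\le\|\tilde V-V\|_2\le\Delta/8+Cn^{-\beta}.
\]
If $\beta>\frac14$ then $n^{-\beta}=o(\rho)$. Hence, as $n\to\infty$, the squared rate for $\Delta_n$ is also $n^{-4\alpha}+n^{-4\beta/(4\beta+1)}$, with Gaussian or unknown noise.
\end{remark}

\subsection{Vanishing design density}

The next design consists of quantiles of the density $(1+\theta)x^\theta$.

\begin{corollary}\label{cor:graded}
Let $d=1$ and $x_i=(i/n)^{1/(1+\theta)}$, where $\theta\ge0$ and $\theta\notin\{\frac1{4\alpha\wedge2\beta},\frac{2\beta+1}{4\beta}\}$. Then
\[
\rho^2\asymp n^{-4\alpha}+n^{-\frac{4\beta}{4\beta+1}}+n^{-2\beta}+n^{-\frac{2\beta+1}{2\beta+1+\theta}}+n^{-\frac{2\alpha(2\beta+1)}{\beta+2\alpha\theta}}.
\]
\end{corollary}

Each of the two new terms comes from a single bump near the origin. The first bump is hidden by the noise and the second by the mean. The last term dominates when $\alpha<\beta/(4\beta+2)$ and $\theta>1/(4\alpha)$. An interaction between $\alpha$ and $\beta$ was anticipated in \cite{KK} for random designs, and this example shows that one already occurs for a simple deterministic design.

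\subsection{Optimal design and the effect of the mean}

\begin{corollary}\label{cor:best}
For $n\ge2$,
\[
\inf_{X\in\Omega^n}\rho(X)^2\asymp n^{-\frac{4\beta}{4\beta+d}}+n^{-\frac{2\beta}d}.
\]
This order is attained by observing each of $\lfloor n/2\rfloor$ quasi-uniform locations at least twice.
\end{corollary}

Thus one design is rate optimal for all $\alpha$ and $\beta$ at once. To measure the cost of the unknown mean on other designs, define $\rho_0(X)\le\rho(X)$ by \eqref{rho} with $n_Q$ in place of $N_Q$.

\begin{corollary}\label{cor:mean}
When $f$ is known, the minimax separation rate is $\rho_0(X)$. The ratio $\rho(X)/\rho_0(X)$ is bounded over all $n$ and $X$ if and only if
\[
\alpha\ge\frac\beta2\wedge\frac{\beta d}{4\beta+d}.
\]
\end{corollary}

\section{Discussion}

Our test uses $\alpha$ and $\beta$. For arbitrary variance profiles on the equispaced design, adaptation to $\alpha$ is known to be impossible \cite{KK}, whereas replication makes knowledge of $\alpha$ unnecessary. We leave open how the cost of adaptation depends on the design in general.

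For $\alpha\le1$, the contrasts in \eqref{contrast} can be taken to be differences of nearest neighbors within a cube. For $\alpha>1$ they come from a separation argument, and we have not studied how to compute them efficiently.

Theorem \ref{thm:main} can be applied to any realization of a random design. The least favorable $f$ and $V$ may then depend on that realization. This differs from the usual random design formulation, in which they are fixed before the design is drawn and the rate can be smaller.

\appendix

\section{Upper bound}

\subsection{Moments of the statistic}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Write $\Pi=\Pi_Q$, $r=r_Q$ and $Y_Q=\mathbf f_Q+e$. Then
\[
r\hat v_Q=|\Pi\mathbf f_Q|^2+2\langle\Pi\mathbf f_Q,e\rangle+e^\top\Pi e,
\qquad
E(\hat v_Q)=\frac{|\Pi\mathbf f_Q|^2}r+\sum_{i\in I_Q}\frac{\Pi_{ii}}rV(x_i).
\]
The weights $\Pi_{ii}/r$ are nonnegative and sum to one. Together with Proposition \ref{prop:projection}, this gives the bounds on the mean.

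The variables $e_i^2$ and $e_ie_j$ $(i<j)$ are pairwise uncorrelated. Therefore
\[
\Var(e^\top\Pi e)=\sum_i\Pi_{ii}^2\Var(e_i^2)+2\sum_{i\ne j}\Pi_{ij}^2V(x_i)V(x_j)\le C_\xi M^2\|\Pi\|_F^2=C_\xi M^2r.
\]
Also $\Var\langle\Pi\mathbf f_Q,e\rangle\le M|\Pi\mathbf f_Q|^2\lesssim r$. Hence $\Var(\hat v_Q)\lesssim1/r\lesssim1/N_Q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:variance}]
We may assume that $\Omega$ is resolved. Work in the space of functions that are constant on cells, with orthonormal basis $|S|^{-1/2}\mathbbm 1_S$. The map $H$ restricts to an orthogonal projection of this space. The vectors $U_m=\hat V_m-V_m$, $m=1,2$, are independent and centered, and their covariance matrices $\Sigma_m$ are diagonal.

Let $S\subset Q\in\mathcal Q$ be a cell. Since $S_m$ is rich and has side $h_Q/(2K)$, we have $1/N_{S_m}\lesssim\rho h_Q^{\beta-d/2}$. Proposition \ref{prop:local} then gives
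\[
(\Sigma_m)_{SS}=|S|\Var(\hat v_{S_m})\lesssim\rho h_Q^{\beta+d/2}.
\]
By \eqref{partition},
\[
\|\Sigma_m\|_F^2\lesssim\rho^2\sum_{Q\in\mathcal Q}h_Q^{d+2\beta}\lesssim\rho^4.
\]
Now expand
\[
\hat T-T=\langle HV_1,U_2\rangle+\langle U_1,HV_2\rangle+\langle U_1,HU_2\rangle.
\]
By \eqref{approx}, $\|HV_m\|_2\lesssim\Delta+\rho$. The first term thus has second moment at most $\|\Sigma_2\|_F\|HV_1\|_2^2\lesssim\rho^2(\Delta^2+\rho^2)$, and the second is bounded in the same way. The third has second moment
\[
\tr(\Sigma_1H\Sigma_2H)\le\|\Sigma_1\|_F\|\Sigma_2\|_F\lesssim\rho^4.\qedhere
\]
\end{proof}

\subsection{Error probabilities}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Under $H_0$ we have $V\in\mathcal H_\beta$ and $\Delta=0$. Propositions \ref{prop:proxy} and \ref{prop:variance} give $E(\hat T^2)\lesssim\rho^4$. By Markov's inequality, the Type I error is at most $\eta/2$ once $C'_\eta$ is large.

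Under $H_1$ we have $\Delta\ge C_\eta\rho$. If $C_\eta$ is large relative to $C_\eta'$, Proposition \ref{prop:proxy} gives $T-C'_\eta\rho^2\ge\Delta^2/4$. By Chebyshev's inequality,
\[
P\{\hat T\le C'_\eta\rho^2\}\le\frac{16\Var(\hat T)}{\Delta^4}\lesssim C_\eta^{-4}+C_\eta^{-2}.
\]
This is at most $\eta/2$ for large $C_\eta$.
\end{proof}

\section{Lower bound}\label{app:lower}

\subsection{Prescribing the mean}

\begin{proof}[Proof of Proposition \ref{prop:interpolation}]
Indices that share a location are pinned, so $u$ is a well-defined function on $E=\{x_i:i\in I_Q\}$. Let $E'\subset E$ have at most $k$ points. With $g_i$ as in Definition \ref{def:pinned}, the function
\[
\sum_{i\text{ free},\ x_i\in E'}u_ih_Q^{-\beta/2}g_i
\]
agrees with $u$ on $E'$ and has norm at most $k\delta$. Theorem \ref{thm:fefferman} gives $g$ with $g|_E=u$ and $\|g\|_{C^\alpha}\le Ak\delta$.

Every dyadic subcube of $Q$ of side $h_Q/K_0$ contains a point where $|g|\le\delta h_Q^{\beta/2}\le\delta h_Q^\alpha$. Lemma \ref{lem:holder}(i) with $b=0$ and $K_0\ge2\Lambda_\alpha$ yields
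\[
\sup_Q|g|\le\delta h_Q^\alpha+\tfrac12\sup_Q|g|+\Lambda_\alpha Ak\delta h_Q^\alpha.
\]
So $\sup_Q|g|\lesssim\delta h_Q^\alpha$. Fix $\chi\in C_c^\infty((0,1)^d)$ equal to one on $[\frac14,\frac34]^d$, and put $g_Q=\chi_Qg$. Lemma \ref{lem:holder}(ii) gives $\|g_Q\|_{C^\alpha}\lesssim\delta$. For each $i\in I_Q$, either $\chi_Q(x_i)=1$ or $g(x_i)=u_i=0$. In both cases $g_Q(x_i)=u_i$.
\end{proof}

\subsection{Proving the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $b\in(0,\frac12]$ be a small constant, to be chosen at the end.

\medskip\noindent\textbf{Choice of cubes.}
Take an admissible family of value at least $\rho^2/2$. Replace each member $Q$ that is not filled by an empty dyadic subcube of side $h_Q/K_0$. The resulting family $\mathcal P$ is admissible, its value is $\gtrsim\rho^2$, and each member is empty or filled.

For $Q\in\mathcal P$, let $F_Q$ be the set of indices free in $Q$ if $\beta>2\alpha$, and let $F_Q=\emptyset$ if $\beta\le2\alpha$. Put $F=\bigcup_QF_Q$. In both cases
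\begin{equation}\label{visible}
|I_Q\setminus F_Q|\le2N_Q.
\end{equation}
This needs an argument only when $\beta\le2\alpha$ and $Q$ is filled. Then $n_Q\ge K_0^d\ge2C_F$, while $n_Q-N_Q\le C_F$ by Lemma \ref{lem:counts}(ii). Hence $n_Q\le2N_Q$.

\medskip\noindent\textbf{Variance functions.}
Fix a nonzero $\psi\in C_c^\infty((\frac14,\frac34)^d)$ with $0\le\psi\le1$. For $\tau\in\{-1,1\}^{\mathcal P}$ put
\[
V_\tau=1+b\sum_{Q\in\mathcal P}\tau_Qh_Q^\beta\psi_Q.
\]
Then $V_\tau\ge\frac12$. Lemma \ref{lem:holder}(ii) and (iii) give $\|V_\tau-1\|_{C^\beta}\lesssim b$, so $V_\tau\in\mathcal H_\beta$ for small $b$. The support of $V_\tau-1$ has volume at most $\frac12$, so $(\bar V_\tau-1)^2\le\frac12\|V_\tau-1\|_2^2$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{separation}
\|V_\tau-\bar V_\tau\|_2^2\ge\tfrac12\|V_\tau-1\|_2^2=\tfrac12b^2\|\psi\|_2^2\sum_{Q\in\mathcal P}h_Q^{d+2\beta}\gtrsim b^2\rho^2.
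\end{equation}

\medskip\noindent\textbf{Priors.}
Let $q=\lceil d/\alpha\rceil$. Gauss--Hermite quadrature provides a finitely supported law whose first $q$ moments are those of $N(0,1)$. Let $(Z_i)_{i\in F}$ be i.i.d.\ from this law. Let $\tau$ be uniform and independent of $Z$. For $i\in I_Q$, $Q\in\mathcal P$, put $v_i=bh_Q^\beta\psi_Q(x_i)$. Consider
\begin{align*}
H_0&:\ V\equiv1,&& f(x_i)=\sqrt{v_i}\,Z_i\quad\text{for }i\in F_Q,\\
H_1&:\ V=V_\tau,&& f(x_i)=\sqrt{(1-\tau_Q)v_i}\,Z_i\quad\text{for }i\in F_Q,
\end{align*}
with $f(x_i)=0$ for $i\notin F$ under both hypotheses.

These values are taken by a function in $\mathcal H_\alpha$. If $\beta\le2\alpha$, use $f\equiv0$. Otherwise apply Proposition \ref{prop:interpolation} in each filled cube with $\delta\asymp\sqrt b$, and let $f=\sum_Qg_Q$. By Lemma \ref{lem:holder}(iii), $\|f\|_{C^\alpha}\le C\sqrt b\le M$ for small $b$. Let $P_0$ and $P_1$ be the resulting marginal laws of the data under Gaussian noise.

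\medskip\noindent\textbf{Moment matching.}
Let $\phi_\sigma$ be the density of $N(0,\sigma^2)$, where $\sigma^2\ge\frac12$. Taylor's formula with integral remainder gives
\[
\Big\|\phi_\sigma(\cdot-u)-\sum_{j=0}^q\frac{(-u)^j}{j!}\phi_\sigma^{(j)}\Big\|_{L^1(\R)}\le\frac{|u|^{q+1}}{(q+1)!}\|\phi_\sigma^{(q+1)}\|_{L^1(\R)}\lesssim|u|^{q+1}.
\]
For $t\ge0$, average this once over $u=tZ_i$ and once over $u\sim N(0,t^2)$. The two averaged Taylor polynomials coincide, so
\[
d_{TV}\big(\mathrm{Law}(tZ_i+\sigma\xi_i),\,N(0,t^2+\sigma^2)\big)\lesssim t^{q+1}.
\]
Let $\tilde P_m$ be the law obtained from $P_m$ by making the $Z_i$ standard Gaussian. If $\beta\le2\alpha$ then $\tilde P_m=P_m$. Otherwise, condition on $\tau$, so that the responses are independent, and sum the last bound over $F$. By Lemma \ref{lem:counts}(ii),
\begin{equation}\label{replacement}
d_{TV}(P_m,\tilde P_m)\lesssim\sum_{Q\in\mathcal P}h_Q^{d-\frac{\beta d}{2\alpha}}\big(bh_Q^\beta\big)^{\frac{q+1}2}\le b\sum_{Q\in\mathcal P}h_Q^d\le b.
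\end{equation}

\medskip\noindent\textbf{The $\chi^2$ divergence.}
For $i\in F$, the response $Y_i$ has law $N(0,1+v_i)$ under $\tilde P_0$, and also under $\tilde P_1$ given any $\tau$. Responses outside the cubes of $\mathcal P$ are always standard Gaussian. All these coordinates cancel from the likelihood ratio. For $i\in I_Q\setminus F_Q$, the two laws are $N(0,1)$ and $N(0,1+\tau_Qv_i)$.

For $|u|,|u'|\le\frac12$, Gaussian integration gives $\int\phi_{\sqrt{1+u}}\,\phi_{\sqrt{1+u'}}/\phi_1=(1-uu')^{-1/2}$. Since the signs are independent,
\[
1+\chi^2(\tilde P_1,\tilde P_0)=\prod_{Q\in\mathcal P}\ \frac12\sum_{\omega=\pm1}\ \prod_{i\in I_Q\setminus F_Q}(1-\omega v_i^2)^{-1/2}.
\]
Put $G_Q=\sum_{i\in I_Q\setminus F_Q}v_i^2$. We have $-\log(1-u)\le u+u^2$ for $|u|\le\frac12$, and $\sum_{i\in I_Q\setminus F_Q}v_i^4\le G_Q^2$. The factor belonging to $Q$ is therefore at most
\[
\cosh(G_Q/2)\exp(G_Q^2/2)\le\exp(G_Q^2).
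\]
By \eqref{visible}, $G_Q\le2b^2N_Qh_Q^{2\beta}$. Admissibility now gives $\chi^2(\tilde P_1,\tilde P_0)\le e^{4b^4}-1$.

\medskip\noindent\textbf{Conclusion.}
Together with \eqref{replacement}, this shows
\[
d_{TV}(P_0,P_1)\le Cb+\tfrac12\sqrt{e^{4b^4}-1}.
\]
Choose $b$, independently of $n$ and $X$, so that the right side is at most $\eta$. By \eqref{separation}, every $V_\tau$ lies in $\mathcal V_{1,\beta}(c_\eta\rho)$ with $c_\eta\asymp b$. Hence $\mathcal R_X^G(c_\eta\rho)\ge1-d_{TV}(P_0,P_1)\ge1-\eta$.
\end{proof}

\section{Particular designs}\label{app:designs}

For a quasi-uniform design put $m_Q=n$. For the design of Corollary \ref{cor:graded} put $m_Q=ny_Q^\theta$, where $y_Q$ is the right endpoint of $Q$. In both cases the points of $Q$ are at mutual distance $\gtrsim m_Q^{-1/d}$, and $n_Q\gtrsim m_Qh_Q^d$ once $m_Qh_Q^d$ is large. For quasi-uniform designs this follows from the definition. For the second design, the spacing bound is the mean value theorem for $x\mapsto x^{1+\theta}$. The count follows from
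\[
n_Q\ge n\big(y_Q^{1+\theta}-(y_Q-h_Q)^{1+\theta}\big)-1\ge ny_Q^\theta h_Q-1.
\]
Consequently there are $c_0,C_0>0$ such that
\begin{enumerate}[noitemsep,label=(\alph*)]
\item $N_Q=0$ if $m_Qh_Q^{d/\kappa}\le c_0$;
\item $N_Q\lesssim m_Qh_Q^d$ for every $Q$;
\item $N_Q\gtrsim m_Qh_Q^d$ if $m_Qh_Q^{d/\kappa}\ge C_0$.
\end{enumerate}
Indeed, (a) is Lemma \ref{lem:counts}(iii). For (b), a cube with $N_Q\ge1$ contains two points, so $m_Qh_Q^d\gtrsim1$, and a volume comparison gives $n_Q\lesssim m_Qh_Q^d$. For (c), the hypothesis implies $m_Qh_Q^d\ge C_0$, so $n_Q\gtrsim m_Qh_Q^d$. Lemma \ref{lem:counts}(ii) gives $n_Q-N_Q\le C_Fm_Qh_Q^d/C_0$, and we take $C_0$ large.

Since $m_Q\le n$, (a) and (b) show that the full generation of side $h$ is admissible if either $nh^{d/\kappa}$ or $n^2h^{d+4\beta}$ is below a small constant. Its value is $h^{2\beta}$. For both designs we obtain
\begin{equation}\label{generation}
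\rho^2\gtrsim n^{-\frac{2\beta\kappa}d}+n^{-\frac{4\beta}{4\beta+d}}\asymp n^{-\frac{4\alpha}d}+n^{-\frac{2\beta}d}+n^{-\frac{4\beta}{4\beta+d}}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:grid}]
Let $h_*=(C_0/n)^{\kappa/d}\vee n^{-2/(4\beta+d)}$, and let $\mathcal P$ be admissible. Its cubes with $h_Q<h_*$ have total value at most $h_*^{2\beta}$. By (c), the others have total value
\[
\lesssim\sum_{h_Q\ge h_*}\frac{N_Q^2h_Q^{4\beta}}{n^2h_Q^{d+2\beta}}\le\frac1{n^2h_*^{d+2\beta}}\le h_*^{2\beta}.
\]
Thus $\rho^2\lesssim h_*^{2\beta}$, which matches \eqref{generation}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:graded}]
Put $h_1=n^{-1/(\theta+1/\kappa)}$ and $h_2=n^{-1/(\theta+2\beta+1)}$. We prove
\begin{equation}\label{graded}
\rho^2\asymp n^{-2\beta\kappa}+n^{-\frac{4\beta}{4\beta+1}}+h_1^{1+2\beta}+h_2^{1+2\beta}.
\end{equation}
For $\beta>2\alpha$ this is the stated rate. For $\beta\le2\alpha$, both $h_1^{1+2\beta}$ and the last term of the corollary are at most $h_2^{1+2\beta}$, so the two formulas again agree.

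By (a) and (b), the single dyadic interval $[0,h)$ is admissible if $h\le c(h_1\vee h_2)$. With \eqref{generation}, this gives the lower bound in \eqref{graded}.

For the upper bound, let $\mathcal P$ be admissible. First take its members with $ny_Q^\theta h_Q^{1/\kappa}<C_0$. They satisfy $h_Q\lesssim h_1$, because $y_Q\ge h_Q$. They also satisfy $h_Q\lesssim(nx^\theta)^{-\kappa}$ for all positive $x\in Q$. Since $2\beta\kappa\theta\ne1$, their total value is
\[
\sum\int_Qh_Q^{2\beta}\,dx\lesssim h_1^{1+2\beta}+n^{-2\beta\kappa}\int_{h_1}^1x^{-2\beta\kappa\theta}\,dx\lesssim h_1^{1+2\beta}+n^{-2\beta\kappa}.
\]
By (c), the remaining members satisfy $\sum y_Q^{2\theta}h_Q^{2+4\beta}\lesssim n^{-2}$. In particular each has $h_Q\lesssim h_2$, so those meeting $[0,h_2]$ have total value $\lesssim h_2^{1+2\beta}$. For the others, H\"older's inequality gives
\begin{align*}
\sum h_Q^{1+2\beta}&\le\Big(\sum y_Q^{2\theta}h_Q^{2+4\beta}\Big)^{\frac{2\beta}{4\beta+1}}\Big(\sum h_Q\,y_Q^{-\frac{4\beta\theta}{2\beta+1}}\Big)^{\frac{2\beta+1}{4\beta+1}}\\
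&\lesssim n^{-\frac{4\beta}{4\beta+1}}\Big(\int_{h_2}^1x^{-\frac{4\beta\theta}{2\beta+1}}\,dx\Big)^{\frac{2\beta+1}{4\beta+1}}
\lesssim n^{-\frac{4\beta}{4\beta+1}}+h_2^{1+2\beta}.
\end{align*}
The last step uses $4\beta\theta\ne2\beta+1$ and $n^{-1}=h_2^{\theta+2\beta+1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:best}]
For any design, at least half of the dyadic cubes of side $h$ have $n_Q\le2nh^d$. These cubes have total value at least $h^{2\beta}/2$. They form an admissible family if $2nh^d<1$ or if $4n^2h^{d+4\beta}\le1$. This proves the lower bound.

For the replicated design, $N_Q=n_Q\gtrsim nh_Q^d$ once $nh_Q^d$ is large. This is (c) with $\kappa$ replaced by one. The upper bound in the proof of Corollary \ref{cor:grid} used only (c), and so gives the stated order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mean}]
If $f$ is known, subtract it. The proof of Theorem \ref{thm:upper} then applies with $n_Q$ in place of $N_Q$ and with $\Pi_Q$ the identity. The proof of Theorem \ref{thm:lower} applies with $f\equiv0$, $F_Q=\emptyset$ and $n_Q$ in place of $N_Q$. So the rate is $\rho_0$.

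Suppose the condition on $\alpha$ holds, and take an admissible family of value at least $\rho^2/2$. If $\beta\le2\alpha$, the replacement made at the start of the proof of Theorem \ref{thm:lower} gives an admissible family of value $\gtrsim\rho^2$ with $n_Q\le2N_Q$. If $\beta>2\alpha$, then $\beta d/\alpha\le4\beta+d$, and Lemma \ref{lem:counts}(ii) gives
\[
\sum n_Q^2h_Q^{4\beta}\le2+2C_F^2\sum h_Q^{2d+4\beta-\beta d/\alpha}\le2+2C_F^2.
\]
In both cases we have a family of value $\gtrsim\rho^2$ with $\sum n_Q^2h_Q^{4\beta}\lesssim1$. Replacing every cube by all its children multiplies this sum by at most $2^{-4\beta}$ and the value by $2^{-2\beta}$. After a bounded number of such steps the sum is at most one. Hence $\rho_0\gtrsim\rho$.

If the condition fails, take a regular grid. The counts $n_Q$ satisfy (c) with $\kappa$ replaced by one, so
\[
\rho_0^2\lesssim n^{-\frac{4\beta}{4\beta+d}}+n^{-\frac{2\beta}d}=o(n^{-4\alpha/d}).
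\]
By Corollary \ref{cor:grid}, $\rho/\rho_0\to\infty$.
\end{proof}

\section{Auxiliary results}

\begin{lemma}\label{lem:holder}
Let $s>0$, let $Q\subset\Omega$ be a cube of side $h$, not necessarily dyadic, and let $\|g\|_{C^s}\le L$.
\begin{enumerate}[label=(\roman*)]
\item There is $\Lambda_s\ge1$, depending only on $s$ and $d$, such that for all $K\ge1$, all $b\in\R$ and all cubes $R\subset Q$ of side at most $h/K$,
\[
\osc_Rg\le\frac{\Lambda_s}K\Big(h^{-d}\int_Q(g-b)^2\Big)^{1/2}+\Lambda_sLh^s.
\]
\item For $\chi\in C_c^\infty((0,1)^d)$ we have $\|\chi_Qg\|_{C^s}\le C(L+h^{-s}\sup_Q|g|)$, with $C$ depending only on $s,d,\chi$. In particular $\|h^s\chi_Q\|_{C^s}\le2C$.
\item If finitely many functions of $C^s$ norm at most $L$ have disjoint compact supports, their sum has norm at most $2L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be the Taylor polynomial of $g$ of degree $\ell=\lceil s\rceil-1$ at the center of $Q$. For $|\gamma|\le\ell$, Taylor's theorem and the equivalence of norms on polynomials of degree at most $\ell$ give
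\begin{equation}\label{taylor}
\sup_Q|\partial^\gamma(g-p)|\le CLh^{s-|\gamma|},\qquad
\sup_Q|\partial^\gamma(p-b)|\le Ch^{-|\gamma|}\Big(h^{-d}\int_Q(p-b)^2\Big)^{1/2}.
\end{equation}

For (i), note that $\osc_Rg\le\sqrt d\,(h/K)\sup_Q|\nabla p|+2\sup_Q|g-p|$. If $\ell=0$ the gradient vanishes. Otherwise bound it by the second inequality in \eqref{taylor}, and use the first to replace $p$ by $g$ in the integral.

For (ii), put $L'=L+h^{-s}\sup_Q|g|$. By \eqref{taylor} with $b=0$, we have $\sup_Q|\partial^\gamma g|\le CL'h^{s-|\gamma|}$ for $|\gamma|\le\ell$. Hence $u\mapsto h^{-s}g(z_Q+hu)$ has $C^s$ norm at most $CL'$ on the unit cube. By the Leibniz rule, so does its product with $\chi$, extended by zero. Undoing the rescaling preserves the top H\"older seminorm and multiplies the derivative of order $\gamma$ by $h^{s-|\gamma|}\le1$. The last assertion of (ii) is the case $g\equiv h^s$.

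For (iii), at most one summand contributes to a derivative at a given point, and at most two contribute to a difference between two points.
\end{proof}

\begin{lemma}\label{lem:counts}
There are constants $C_F,c>0$ such that the following hold for every design and every dyadic cube $Q$.
\begin{enumerate}[label=(\roman*)]
\item $\sum_RN_R\le N_Q$, where the sum is over the children of $Q$.
\item $n_Q-N_Q\le C_Fh_Q^{d-d/\kappa}$.
\item $N_Q=0$ if $n_Q\le1$. Also $N_Q=0$ if $|x_i-x_j|\ge\delta$ for all distinct $i,j\in I_Q$ and $h_Q^{1/\kappa}\le c\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $i\in I_R$ is free in $Q$, then the function $2^{-\beta/2}g_i$ shows that it is free in $R$. So an index pinned in a child is pinned in $Q$.

(ii) Let $D$ be the dimension of the space of polynomials of degree less than $\alpha$. Suppose $D+1$ indices that are free in $Q$ have their locations in a subcube of side at most $r$. Some nonzero vector $w$ on these indices annihilates all such polynomials. Normalize it so that $w_i=\max_j|w_j|=1$ for some $i$. If $p$ is the Taylor polynomial of $g_i$ at $x_i$, then
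\[
h_Q^{\beta/2}=\sum_jw_jg_i(x_j)=\sum_jw_j(g_i-p)(x_j)\le Cr^\alpha.
\]
This is impossible for $r=c'h_Q^{\beta/(2\alpha)}$ with $c'$ small. Dividing $Q$ into $\lceil h_Q/r\rceil^d$ equal cubes, we get
\[
n_Q-N_Q\le D\lceil h_Q/r\rceil^d\lesssim\big(1\vee h_Q^{1-\beta/(2\alpha)}\big)^d=h_Q^{d-d/\kappa}.
\]

(iii) A lone index is free, as the constant function $h_Q^{\beta/2}$ shows. So assume $n_Q\ge2$, which implies $\delta\le\sqrt d\,h_Q\le\sqrt d$. If $\kappa=1$, this contradicts $h_Q\le c\delta$ for small $c$. If $\kappa<1$, fix a smooth function $\zeta$ supported in the open unit ball with $\zeta(0)=1$, and put $g_i(x)=h_Q^{\beta/2}\zeta((x-x_i)/\delta)$. It takes the required values, and
\[
\|g_i\|_{C^\alpha}\le Ch_Q^{\beta/2}\delta^{-\alpha}\le Cc^\alpha\le1
\]
for small $c$. Thus every index is free.
\end{proof}

\end{document}
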